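\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Price of Exponential Stability in\\ Event-triggered Control From Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how rarely an event-triggered controller with a fixed linear gain can transmit when a continuous-time linear plant is known only through noisy data. De Persis, Postoyan and Tesi observed in simulations that exponential input-to-state stability (ISS) may cost more transmissions than practical ISS. We determine how much of this cost is unavoidable, over all causal triggering rules. With exact data, the two properties allow the same minimum inter-event time. With noisy data, exponential ISS for all consistent plants limits each of them to the inter-event time of the worst one, even under arbitrarily small disturbances. Practical ISS lets each plant approach its own model-based optimum when disturbances are small. The ratio can be arbitrarily large.

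We then count the transmissions that come earlier than a target set for the true plant. We assume that some consistent plant, satisfying an open-loop instability condition, cannot meet this target, and we fix the constants of an ISS estimate with fading memory. Over long horizons, an ultimate bound $\nu$ costs $\Theta(E^2/\nu^2)$ such transmissions under worst-case disturbances of $\mathcal L_2$ norm $E\gg\nu$. A guaranteed convergence rate $t^{-\beta}$ is compatible with their frequency vanishing for all $\mathcal L_2$ disturbances if and only if $\beta\le1/2$. Under white noise of intensity $\varepsilon$, with the estimate extended to integrated noise and an input matrix of full column rank, their optimal frequency is of order $\exp(-\Theta(\nu^2/\varepsilon^2))$. One construction attains all three bounds.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an event-triggered loop, the sensor watches the state and decides when a new measurement is worth sending \cite{Tabuada07,Heemels12}. The purpose is to let the traffic follow the needs of the plant that is actually being controlled. A design is therefore judged by the stability property it ensures and by how long it waits between transmissions.

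When no model is available, the gain and the triggering rule can be computed from data, building on \cite{DT20,vW22}. Such designs exist in discrete time \cite{Wang23,Yang26} and in continuous time \cite{Qi23,DPT}. Noisy data are explained by a whole set of plants, and the design has to work for all of them. In this setting, De Persis, Postoyan and Tesi \cite{DPT} propose two main rules. A mixed absolute/relative threshold gives practical input-to-state stability (ISS) \cite[Theorem 4]{DPT}. A time-regularized relative threshold gives exponential ISS \cite[Theorem 5]{DPT}, but transmits much more often in their simulations \cite[Example 3]{DPT}. Time-regularized rules are known to drift towards periodic sampling in the model-based setting too \cite{BH14,Dolk17}. These observations concern particular rules. They leave open whether a better rule could have the stronger stability property at no cost.

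We show that such a rule exists when the data are exact and, in general, does not exist when they are noisy. Fix a gain that stabilizes all consistent plants in continuous time. Let $\tau^\star(\theta)$ be the best minimum inter-event time available to a designer who knows the plant $\theta$. With exponential ISS, the best guarantee on \emph{any} consistent plant is the minimum of $\tau^\star$ over \emph{all} of them, however small the on-line disturbance. With practical ISS, a single rule approaches $\tau^\star(\theta)$ on each plant, as long as the disturbance is small compared with the ultimate bound. The reason is that a convergent trajectory of a demanding plant is also a trajectory of an easy plant under a small disturbance.

Our main results quantify this price. Call a transmission premature if it comes earlier than a target, chosen below $\tau^\star(\theta)$, allows. Let $\nu(t)$ be the constant or polynomially decaying offset in an ISS estimate with fading memory. We construct a rule that transmits prematurely only after the disturbance has exceeded a fixed multiple of $\nu(t)$. Conversely, suppose that a consistent plant satisfying an instability condition cannot meet the target. Then, against every causal rule, a disturbance of size $O(\nu(t))$ forces a premature transmission in every time window of a fixed length. This gives matching orders for finite-energy disturbances and the critical convergence rate $t^{-1/2}$. Under the additional hypotheses of Section \ref{sec:white}, no adversary is needed: with exponential ISS, white noise alone causes premature transmissions at a frequency that stays bounded away from zero as the noise vanishes.

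The data-based designs cited above give sufficient conditions only. The converse results we know for event-triggered control concern a known model, for instance its $\ell_2$ gain \cite{AH23} or its bit rate \cite{Kho16}, and the limits of data-driven control in \cite{He26} concern statistical risk. Sampling periods are adapted on-line in \cite{IKL11}, and models are learned to save communication in \cite{Baumann19}. We are not aware of an earlier lower bound that ties accuracy to the transmissions caused by not knowing the plant.

Several of our tools are borrowed. Stabilization by state-dependent sequences of sampling intervals, with the compactness argument of Lemma \ref{lem:plan}, comes from multirate and switched systems \cite{Stanford79,JM17}. Such sequences are optimized for known plants in \cite{GMM21,Tar25}. Searching a finite list of candidates is the idea of \cite{FB86}. Dead zones, and the fact that disturbances can be mistaken for parameter errors, are classical in adaptive control \cite{Egardt79,PN82}. The change of measure in Section \ref{sec:white} is in the spirit of \cite{LR85}.

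Section \ref{sec:frame} sets up the problem. Section \ref{sec:exact} treats exact data, and Section \ref{sec:noisy} contains the main results. Section \ref{sec:ext} covers white noise and the total number of transmissions, and Section \ref{sec:conc} concludes. Two proofs are deferred to the appendix.

{\it Notation.} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|d\|_p$ is the $\mathcal L_p$ norm on $\R_{\ge0}$. We write $\osc_I f:=\sup_{s,t\in I}|f(t)-f(s)|$. Time intervals are intersected with $\R_{\ge0}$, and suprema of measurable signals are essential suprema.

\section{Framework}\label{sec:frame}

A plant is a pair $\theta=(A,B)\in\R^{n\times n}\times\R^{n\times m}$. Its state obeys
\begin{equation}\label{eq:sys}
x(t)=x(0)+\int_0^t(Ax+Bu+d)\,\mathrm ds+w(t),
\end{equation}
where $d$ is measurable and locally bounded, and $w$ is continuous with $w(0)=0$. Unless stated otherwise $w\equiv0$, which is the model of \cite{DPT}. The term $w$ will represent integrated white noise. We set $v(t):=\int_0^td\,\mathrm ds+w(t)$. The input is
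\begin{equation}\label{eq:u}
u(t)=Kx(t_k),\qquad t\in[t_k,t_{k+1}),\qquad t_0=0 .
\end{equation}

Off-line samples of the input, the state and its derivative form matrices $U_0,X_0,X_1$. They satisfy $X_1=AX_0+BU_0+D_0$, where $D_0D_0^\top\preceq\Delta\Delta^\top$ and $\Delta$ is known. We denote by $\Sigma$ the set of plants for which such a matrix $D_0$ exists. The next assumption holds throughout.

\begin{assumption}\label{ass:data}
The matrix $\left[\begin{smallmatrix}U_0\\X_0\end{smallmatrix}\right]$ has rank $n+m$, and $A+BK$ is Hurwitz for every $(A,B)\in\Sigma$. \hfill$\Box$
\end{assumption}

The rank condition makes $\Sigma$ compact, and the gain of \cite[Theorem 3]{DPT} has the second property. We let $\alpha:=\max_\Sigma(\|A\|+\|BK\|)$.

A \emph{rule} assigns to each continuous path $x$ a sequence $0=t_0<t_1<\cdots$, which is finite or tends to infinity. We only require causality: two paths that agree on $[0,t]$ receive the same transmissions in $[0,t]$. A rule may use the data, a clock and unlimited memory. When $w\equiv0$, it need only be defined on locally Lipschitz paths.

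Solutions are built one interval at a time. One continues the path with the held input, lets the rule select the next transmission on this continuation, and restarts from there. The instants cannot accumulate, since the path would then extend beyond the accumulation point and receive infinitely many transmissions in bounded time. Hence solutions exist, are unique, and depend causally on $(d,w)$. The same holds for the feedback disturbances used below, which are affine in $(x,u)$ between switching instants.

Let $r$ be a transmission instant. Let $x^0$ be the undisturbed motion from $x(r)$ with the same later transmission instants as $x$. Gronwall's inequality, applied to running maxima, gives for $t\ge r$
\begin{equation}\label{eq:gron}
\begin{aligned}
|x^0(t)|&\le e^{\alpha(t-r)}|x(r)|,\\
|x(t)-x^0(t)|&\le e^{\alpha(t-r)}\osc_{[r,t]}v .
\end{aligned}
\end{equation}

We now define stability. For $\nu_0\ge0$ and $\beta\ge0$, let $\nu(t):=\nu_0(1+t)^{-\beta}$, so that
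\begin{equation}\label{eq:slow}
\nu(t)\le\nu(s)\le(1+t-s)^\beta\nu(t),\qquad s\le t .
\end{equation}
A rule has \emph{accuracy} $\nu$, with constants $c\ge1$ and $\lambda>0$, if every solution of every plant in $\Sigma$ with $w\equiv0$ satisfies
\begin{equation}\label{eq:acc}
|x(t)|\le c\,b(t)+\nu(t),\qquad t\ge0,
\end{equation}
where
\begin{align*}
b(t):={}&e^{-\lambda t}|x(0)|+\sup_{s\le t}e^{-\lambda(t-s)}|d(s)|\\
&+\sup_{s\le t}e^{-\lambda(t-s)}|w(t)-w(s)| .
\end{align*}
The accuracy is \emph{robust} if \eqref{eq:acc} holds for every continuous $w$ as well. Exponential ISS is the case $\nu_0=0$. Practical exponential ISS is the case $\nu_0>0$, $\beta=0$. The triangle inequality gives
\begin{equation}\label{eq:b}
b(t)\le e^{-\lambda(t-s)}b(s)+\sup_{[s,t]}|d|+\osc_{[s,t]}w,\qquad s\le t .
\end{equation}

\begin{rem}[Fading memory]\label{rem:fade}
The estimates in \cite{DPT} are stated with $\sup_{[0,t]}|d|$ in place of the weighted supremum. The dissipation inequalities behind \cite[Theorems 4 and 5]{DPT} give \eqref{eq:acc} too; for the latter, apply \cite[Lemma 5]{DPT} from the last transmission instant. Theorems \ref{thm:exact} and \ref{thm:worst} below hold for both forms. Theorem \ref{thm:lower} uses the weighted one. \hfill$\Box$
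\end{rem}

The lower bounds for noisy data use one identity. A rule sees only the path. Hence a solution of $\theta'=(A',B')$ with disturbance $d'$ is also a solution of $\theta=(A,B)$, with the same transmissions and with disturbance
\begin{equation}\label{eq:mimic}
d=d'+(A'-A)x+(B'-B)u .
\end{equation}

\section{Limits with noise-free data}\label{sec:exact}

\subsection{The best inter-event time of a plant}

Without disturbances, holding the input for $h$ units of time after a transmission multiplies the state by
\[
M_\theta(h):=I+\Gamma_\theta(h)(A+BK),\qquad \Gamma_\theta(h):=\int_0^he^{As}\mathrm ds .
\]
A \emph{schedule} is a nonempty finite list $\mathbf h=(h_1,\dots,h_k)$ of positive numbers, and $M_\theta(\mathbf h):=M_\theta(h_k)\cdots M_\theta(h_1)$. It is a \emph{$\tau$-schedule} if $h_i\ge\tau$ for all $i$. Define
\begin{align*}
Z_\tau(\theta)&:=\Big\{x\in\R^n:\inf_{\tau\text{-schedules }\mathbf h}|M_\theta(\mathbf h)x|>0\Big\},\\
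\tau^\star(\theta)&:=\sup\{\tau>0:Z_\tau(\theta)=\emptyset\}.
\end{align*}
The set $Z_\tau(\theta)$ grows with $\tau$. For $\theta\in\Sigma$ we have $\tau^\star(\theta)\in(0,\infty]$, because $M_\theta(h)$ is Schur for small $h>0$. Since $M_{\gamma\theta}(h)=M_\theta(\gamma h)$,
\begin{equation}\label{eq:scale}
\tau^\star(\gamma\theta)=\tau^\star(\theta)/\gamma,\qquad\gamma>0 .
\end{equation}

A \emph{plan of level $\tau$} is a Borel map $\pi$ from $\R^n$ to a finite set of $\tau$-schedules. It \emph{fits} $\theta$ if $|M_\theta(\pi(x))x|\le|x|/4$ for all $x$.

\begin{lem}\label{lem:plan}
If $0<\tau<\tau^\star(\theta)$, some plan of level $\tau$ fits every plant in a neighborhood of $\theta$. In particular, $\tau^\star$ is lower semicontinuous on $\Sigma$. \hfill$\Box$
\end{lem}

\emph{Proof.} Each unit vector $y$ has a $\tau$-schedule $\mathbf h_y$ with $|M_\theta(\mathbf h_y)y|<1/4$. The inequality persists on an open product neighborhood of $(y,\theta)$. Cover the unit sphere by finitely many of the first factors, and intersect the corresponding second factors. Let $\pi(x)$ be the schedule of the first set that contains $x/|x|$, and let $\pi(0)$ be any of these schedules. Repeated use of $\pi$ shows that $Z_\tau$ is empty for every plant it fits, which gives the last claim. \hfill$\blacksquare$

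Consequently $\tau_\Sigma:=\min_{\theta\in\Sigma}\tau^\star(\theta)$ exists and is positive.

\subsection{Exponential stability is free}

When $\Delta=0$, the set $\Sigma$ is a single plant. The two stability properties then have the same limit.

\begin{theorem}\label{thm:exact}
Let $\Sigma=\{\theta\}$.
\begin{itemize}
\item[(a)] If $0<\tau<\tau^\star(\theta)$, some rule is exponentially ISS and has no inter-event time below $\tau$, whatever the disturbance.
\item[(b)] If $\tau>\tau^\star(\theta)$, every practically exponentially ISS rule has an inter-event time below $\tau$ along some solution with $d\equiv0$. \hfill$\Box$
\end{itemize}
\end{theorem}

\emph{Proof.} Item (a) is a special case of Theorem \ref{thm:rule} below. For item (b), take $x(0)\in Z_\tau(\theta)$, scaled so that the infimum $a$ in the definition of this set exceeds $\nu_0$. Suppose that no inter-event time is below $\tau$. Then $x(t)=M_\theta(\mathbf h)x(0)$, with $\mathbf h$ a $\tau$-schedule, for arbitrarily large $t$. These times are the transmission instants if there are infinitely many, and all large times otherwise. Thus $\limsup_{t\to\infty}|x(t)|\ge a>\nu_0$, a contradiction. \hfill$\blacksquare$

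\section{Limits with noisy data}\label{sec:noisy}

\subsection{The worst plant sets the inter-event time}

\begin{theorem}\label{thm:worst}
Consider a rule that makes the origin globally exponentially stable for each plant in $\Sigma$ when $d\equiv0$. Let $\tau>\tau_\Sigma$ and $\delta>0$. Then \emph{every} $\theta\in\Sigma$ has a solution with $|x(0)|\le\delta$, $\|d\|_\infty\le\delta$ and an inter-event time below $\tau$. \hfill$\Box$
\end{theorem}

\emph{Proof.} Take $\theta'\in\Sigma$ with $\tau^\star(\theta')<\tau$, and $z\in Z_\tau(\theta')$. For $a>0$, the undisturbed solution of $\theta'$ from $az$ tends to zero. By the argument for Theorem \ref{thm:exact}(b), it has an inter-event time below $\tau$. Along this solution $|x|$ and $|u|$ are $O(a)$, uniformly in time. Apply \eqref{eq:mimic} with $d'=0$ and take $a$ small. \hfill$\blacksquare$

\subsection{A rule that follows the true plant}

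A \emph{target} is a continuous function $\tau:\Sigma\to\R_{>0}$ with $\tau(\theta)<\tau^\star(\theta)$ for all $\theta$. Targets can approach $\tau^\star$ at all plants at once. Indeed, by lower semicontinuity, the targets
\[
\theta\mapsto(1-1/j)\min_{\theta'\in\Sigma}\big(\min\{\tau^\star(\theta'),j\}+j\|\theta-\theta'\|\big),\quad j\ge2,
\]
increase pointwise to $\tau^\star$. From now on we fix a target. Along a solution of $\theta$, the transmission at $t_{k+1}$ is \emph{premature} if $t_{k+1}-t_k<\tau(\theta)$. We write $N(t)$ for the number of premature transmissions in $(0,t]$. A designer who knows $\theta$ can obtain $N\equiv0$ together with exponential ISS.

We now build a rule from $\Sigma$, $K$ and the target. For each $\theta$, apply Lemma \ref{lem:plan} with a level strictly between $\tau(\theta)$ and $\tau^\star(\theta)$. Shrink the neighborhood so that the target stays below this level on it. By compactness we obtain plans $\pi_1,\dots,\pi_J$, ordered so that their levels satisfy $\tau_1\ge\dots\ge\tau_J\ge\min_\Sigma\tau$. Each $\theta\in\Sigma$ has an index $i(\theta)$ such that
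\begin{equation}\label{eq:index}
\pi_{i(\theta)}\text{ fits }\theta,\qquad \tau_{i(\theta)}\ge\tau(\theta).
\end{equation}
Let $H$ be the longest total duration, and $h_{\min}$ the smallest entry, of the schedules in these plans. Set $G:=e^{\alpha H}$. Choose an integer $L\ge J$ with $G^{J-1}2^{-(L-J+1)}\le1/2$, and set $P:=LH$.

The rule works in \emph{blocks} and keeps an index $i$. A block starts at a transmission instant $s$, executes the schedule $\pi_i(x(s))$, and ends with a transmission at $s^+$, where the next block starts. The block \emph{fails} if
\begin{equation}\label{eq:fail}
|x(s^+)|>\tfrac12|x(s)|+\kappa_0\nu(s),
\end{equation}
with $\kappa_0>0$ fixed below. After a failure, $i$ becomes $\min\{i+1,J\}$. Blocks are grouped in consecutive \emph{cycles} of $L$ blocks, and each cycle starts with $i=1$. The most sparing plans are therefore always tried first.

\begin{theorem}\label{thm:rule}
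Let $\beta\ge0$. There exist positive constants $\kappa_0,\kappa,c,\lambda$, independent of $\nu_0\ge0$, for which this rule has the following properties.
\begin{itemize}
\item[(a)] It has robust accuracy $\nu$ with constants $(c,\lambda)$.
\item[(b)] All inter-event times are at least $h_{\min}\ge\min_\Sigma\tau$.
\item[(c)] For every $\theta\in\Sigma$, a premature transmission at time $t$ implies
\begin{equation}\label{eq:cause}
\osc_{[t-P,t]}v>\kappa\,\nu(t).
\end{equation}
In particular, $N\equiv0$ if $\beta=0$, $w\equiv0$ and $\|d\|_\infty\le\kappa\nu_0/P$. \hfill$\Box$
\end{itemize}
\end{theorem}

\emph{Proof.} Item (b) holds by construction. Fix $\theta\in\Sigma$ and a solution. Suppose that a block $[s,s^+]$ with index $i(\theta)$ fails, and let $\omega:=\osc_{[s,s^+]}v$. By \eqref{eq:gron} and \eqref{eq:index}, $|x(s^+)|\le|x(s)|/4+G\omega$. Comparing with \eqref{eq:fail} gives
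\begin{equation}\label{eq:truefail}
\tfrac14|x(s)|+\kappa_0\nu(s)<G\omega,\qquad |x(s^+)|\le2G\omega .
\end{equation}
A premature transmission ends an interval of a block whose index exceeds $i(\theta)$. Such a block is preceded, in its cycle, by a failed block of index $i(\theta)$. Cycles last at most $P$, so \eqref{eq:truefail} proves item (c) with $\kappa:=\kappa_0/G$.

We turn to item (a). Below, $C$ denotes constants that depend only on $\alpha,H,J,L$. We claim that each cycle $[r,r^+]$ satisfies
\begin{equation}\label{eq:cycle}
|x(r^+)|\le\tfrac12|x(r)|+C\Big(\osc_{[r,r^+]}v+\kappa_0\nu(r)\Big).
\end{equation}
If a block of index $i(\theta)$ fails in the cycle, this follows from the second inequality in \eqref{eq:truefail} and from \eqref{eq:gron} on $[s^+,r^+]$. Otherwise the index never exceeds $i(\theta)$, so at most $J-1$ blocks fail. A failed block obeys $|x(s^+)|\le G|x(s)|+G\osc_{[r,r^+]}v$, and any other block obeys the reverse of \eqref{eq:fail}. The choice of $L$ then gives \eqref{eq:cycle}.

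Fix $t$ and let $I_q:=[t-(q+1)P,t]$. At least $t/P-1$ cycles are complete at time $t$, and the $q$th most recent of them lies in $I_q$. Iterating \eqref{eq:cycle} and using \eqref{eq:gron} in the current cycle, we get
\[
|x(t)|\le C2^{-t/P}|x(0)|+C\sum_{q\ge0}2^{-q}\Big(\osc_{I_q}v+\kappa_0\max_{I_q}\nu\Big).
\]
Set $\lambda:=(\ln2)/(2P)$. The definition of $b$ and \eqref{eq:slow} yield
\begin{align*}
\osc_{I_q}v&\le\big((q+1)P+2\big)2^{(q+1)/2}\,b(t),\\
\max_{I_q}\nu&\le\big(1+(q+1)P\big)^\beta\nu(t).
\end{align*}
Both series converge. Thus $|x(t)|\le c\,b(t)+C_\beta\kappa_0\nu(t)$, with $c$ and $C_\beta$ independent of $\kappa_0$ and $\nu_0$. Take $\kappa_0:=1/C_\beta$. \hfill$\blacksquare$

A constant target and $\nu_0=0$ give exponential ISS with any minimum inter-event time below $\tau_\Sigma$. Theorem \ref{thm:worst} is therefore sharp, and $\tau_\Sigma$ is the exact limit to which the inter-event time in \cite[Theorem 5]{DPT} can be improved. For practical ISS and small disturbances, the exact limit is $\tau^\star(\theta)$.

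\begin{example}\label{ex:scalar}
Let $n=m=1$, $X_0=[1\ \,0]$, $U_0=X_1=[0\ \,1]$ and $\Delta\in(0,1)$. Then $\Sigma$ is the disc $A^2+(B-1)^2\le\Delta^2$. Assumption \ref{ass:data} holds exactly for $K=-k$ with $k>\Delta/\sqrt{1-\Delta^2}$. For $A=0$ we have $M_\theta(h)=1-Bkh$, so $\tau^\star=2/(Bk)$. If the true plant is $\theta=(0,1-\Delta)$, comparison with $(0,1+\Delta)\in\Sigma$ gives
\[
\tau^\star(\theta)/\tau_\Sigma\ge(1+\Delta)/(1-\Delta)
\]
for every admissible gain. This ratio is unbounded as $\Delta\to1$. \hfill$\Box$
\end{example}

\subsection{A lower bound for all rules}

Theorem \ref{thm:worst} produces one short interval, from a chosen initial state. A rule might pay once and then stay among favorable states, or it might learn the plant. We show that neither helps.

Some instability is needed for this. If all plants in $\Sigma$ are open-loop asymptotically stable and $x(0)=0$, there is no reason to transmit again. We call $\theta$ \emph{regular} if $\Gamma_\theta(h)$, $h\ge0$, is unbounded on every nonzero subspace that is invariant under both $A$ and $BK$. Either of the following conditions is sufficient.
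\begin{itemize}
\item All eigenvalues of $A$ have positive real part.
\item Some eigenvalue of $A$ is zero or has positive real part, and $A$ and $BK$ have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{itemize}
For $m=1$, the subspace condition holds when $(A,B)$ is controllable and $(K,A)$ is observable, since a common invariant subspace either contains $B$ or lies in $\ker K$.

\begin{assumption}\label{ass:hard}
The true plant is $\theta\in\Sigma$, and some regular $\theta'\in\Sigma$ satisfies $\tau^\star(\theta')<\tau(\theta)$. \hfill$\Box$
\end{assumption}

Proposition \ref{prop:always} below shows that arbitrarily small noise in the data is enough to create this situation, for targets close to $\tau^\star(\theta)$.

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass:hard} holds, and fix $c,\lambda,\beta$. There exist $C,P_1>0$ with the following property. For every $\nu_0>0$ and every rule with accuracy $\nu$ and constants $(c,\lambda)$, there is a disturbance with
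\[
|d(t)|\le C\nu(t),\qquad t\ge0,
\]
for which the solution of $\theta$ from $x(0)=0$ has a premature transmission in $(jP_1,(j+1)P_1]$ for every integer $j\ge0$. \hfill$\Box$
\end{theorem}

A rule with accuracy $0$ has accuracy $\nu$ for all $\nu_0$ and $\beta$. For such a rule the disturbance can be arbitrarily small and can decay like any prescribed power of $t$.

The proof uses two lemmas. The first, proved in the appendix, finds a state from which neither slow sampling nor silence is acceptable.

\begin{lem}\label{lem:z}
Let $\theta'\in\Sigma$ be regular and $\tau'>\tau^\star(\theta')$. There is $z\in\R^n$ such that $|M_{\theta'}(\mathbf h)z|\ge4$ for all $\tau'$-schedules $\mathbf h$, and $\sup_{h\ge0}|M_{\theta'}(h)z|=\infty$. \hfill$\Box$
\end{lem}

We cannot make a rule transmit at the state $z$. The second lemma avoids this difficulty by using the disturbance to imitate such a transmission. We include $w$ for later use.

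\begin{lem}\label{lem:round}
Let $\theta'\in\Sigma$ be regular, let $\tau>\tau^\star(\theta')$, and fix $c,\lambda$. There exist $P_0,C_0,\eta>0$ such that the following holds for every rule with accuracy $\nu$ and constants $(c,\lambda)$, every $s\ge0$ and every $a>0$. There is a causal feedback law for the disturbance $d'$ of $\theta'$ after time $s$ such that, whenever
\begin{equation}\label{eq:quiet}
b(s)\le a,\qquad\nu(s)\le a,\qquad\osc_{[s,s+P_0]}w\le\eta a,
\end{equation}
\begin{itemize}
\item[(a)] some $t_{k+1}\in(s,s+P_0]$ satisfies $t_{k+1}-t_k<\tau$;
\item[(b)] $|x|,|d'|\le C_0a$ on $(s,s+P_0]$, and $d'=0$ afterwards.
\end{itemize}
Here $b$ is computed from $(d',w)$, and $w\not\equiv0$ is allowed if the accuracy is robust. \hfill$\Box$
\end{lem}

\emph{Proof.} We drop the subscript $\theta'$. Fix $\tau'\in(\tau^\star(\theta'),\tau)$, set $\rho:=\tau-\tau'$, and take $z$ from Lemma \ref{lem:z}. We shall choose $H_1,H_2,H_3>0$ independently of $P_0$ and $\eta$, and then set
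\[
P_0:=H_1+H_2+H_3+2\tau,\qquad\eta:=e^{-\alpha P_0}/(2c).
\]
All estimates below are on $[s,s+P_0]$. The law has four stages.

\emph{Stage 1: force a transmission.} Let $C_1:=3c+1$. By regularity, there are $H_1$ and a unit vector $y$ with $|\Gamma(H_1)y|>C_1+1$. Choose a sign for which
\[
\hat x:=x(s)+\Gamma(H_1)\big(A'x(s)+B'u(s)\pm ay\big)
\]
satisfies $|\hat x|\ge a|\Gamma(H_1)y|$. Apply $d'=\pm ay$ until the first transmission $r_1>s$. Up to $r_1$, \eqref{eq:b} gives $b\le3a$, and so $|x|\le C_1a$. If $r_1\ge s+H_1$, Gronwall's inequality gives $|x(s+H_1)-\hat x|\le e^{\alpha P_0}\eta a\le a$, which contradicts this bound. Hence $r_1<s+H_1$ and $|x(r_1)|\le C_1a$.

\emph{Stage 2: move the state to $az$.} Let $r_2:=r_1+\rho$. On $(r_1,r_2]$ apply
\[
d'=(az-x(r_1))/\rho-A'x-B'u .
\]
Then $x(t)$ is the linear interpolation from $x(r_1)$ to $az$, plus $w(t)-w(r_1)$. Therefore $|x|\le(C_1+|z|+1)a$ and $|u|\le\|K\|(C_1+|z|+1)a$ on $[r_1,r_2]$.

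\emph{Stage 3: imitate a transmission.} From $r_2$ until the first transmission $r_3>r_2$, apply $d'=B'(aKz-u)$. The plant moves as if $az$ had been transmitted at $r_2$.

\emph{Stage 4: release.} After $r_3$, apply $d'=0$.

In all stages $|d'|\le C_2a$, where $C_2$ depends only on $\theta',K,\rho,z,c$. By \eqref{eq:b} and \eqref{eq:acc},
\begin{equation}\label{eq:C0}
b\le(C_2+2)a,\quad|x|\le C_0a,\quad C_0:=c(C_2+2)+1 .
\end{equation}
Let $x^0$ be the undisturbed motion from $x^0(r_2)=az$, sampled at $r_2$ and at the actual transmission instants after $r_2$. The difference $x(t)-x^0(t)$ equals $w(t)-w(r_1)$ plus an integral from $r_2$ to $t$. Its integrand is bounded by $\alpha$ times the running maximum of $|x-x^0|$. Hence
\begin{equation}\label{eq:close}
|x(t)-x^0(t)|\le e^{\alpha P_0}\eta a\le a,\qquad t\in[r_2,s+P_0].
\end{equation}
Choose $H_2$ with $|M(H_2)z|>C_0+1$. If $r_3\ge r_2+H_2$, then $x^0(r_2+H_2)=aM(H_2)z$, which contradicts \eqref{eq:C0} and \eqref{eq:close}. Thus $r_3<r_2+H_2$, and item (b) follows.

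Choose $H_3$ with $c(C_2+2)e^{-\lambda H_3}\le1/2$. The interval $I:=[r_3+H_3,r_3+H_3+\tau]$ lies in $[s,s+P_0]$. Applying \eqref{eq:b} from $r_3$, we obtain
\begin{equation}\label{eq:small}
|x(t)|\le a/2+c\eta a+a\le2a,\qquad t\in I .
\end{equation}
Suppose that item (a) is false. Since $\rho<\tau$, there is no transmission in $(r_1,r_2]$, and so $r_3-r_2\ge\tau-\rho=\tau'$. Let $t$ be the first transmission in $I$, or the right end of $I$ if there is none. The transmissions between $r_2$ and $t$ cut $[r_2,t]$ into a $\tau'$-schedule. Therefore $|x^0(t)|\ge4a$, and $|x(t)|\ge3a$ by \eqref{eq:close}. This contradicts \eqref{eq:small}. \hfill$\blacksquare$

\emph{Proof of Theorem \ref{thm:lower}.} Use Lemma \ref{lem:round} with $\tau=\tau(\theta)$ and $w\equiv0$. Choose $P_1\ge P_0$ such that
\[
(1+C_0)e^{-\lambda(P_1-P_0)}\le(1+P_1)^{-\beta}.
\]
Start $\theta'$ at $x(0)=0$. On the window $(jP_1,(j+1)P_1]$, apply the law of the lemma with $s=jP_1$ and $a=a_j:=\nu(jP_1)$. We have $b(0)=0$. If $b(jP_1)\le a_j$, then Lemma \ref{lem:round}(b), \eqref{eq:b} and \eqref{eq:slow} give
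\[
b((j+1)P_1)\le(1+C_0)e^{-\lambda(P_1-P_0)}a_j\le a_{j+1}.
\]
Thus \eqref{eq:quiet} holds in every window, and each window contains a transmission less than $\tau(\theta)$ after the previous one.

On window $j$ we have $|d'|\le C_0a_j$ and $|x|\le(c(1+C_0)+1)a_j$. The held sample was taken in window $j$, in window $j-1$, or at $t_0=0$, where it is zero. By \eqref{eq:slow}, $|d'(t)|$, $|x(t)|$ and $|u(t)|$ are all bounded by a constant times $\nu(t)$. The disturbance \eqref{eq:mimic} has the required properties. \hfill$\blacksquare$

\subsection{Accuracy versus transmissions}

Theorems \ref{thm:rule} and \ref{thm:lower} show that disturbances start to cost transmissions when they are of the order of $\nu(t)$. This has two consequences for finite-energy disturbances.

\begin{corollary}\label{cor:Lp}
Suppose Assumption \ref{ass:hard} holds. Let $1\le p<\infty$ and $\nu_0>0$.
\begin{itemize}
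\item[(a)] Let $\beta=0$. On every plant in $\Sigma$, the rule of Theorem \ref{thm:rule} ensures
\[
N(t)\le c_1\min\{t,(\|d\|_p/\nu_0)^p\}.
\]
For every rule with accuracy $\nu_0$ and constants $(c,\lambda)$, and all $t,E>0$, some $d$ with $\|d\|_p\le E$ gives
\[
N(t)\ge\big\lfloor c_2\min\{t,(E/\nu_0)^p\}\big\rfloor
\]
on $\theta$ from $x(0)=0$. The constants $c_1,c_2>0$ do not depend on $t,E,\nu_0$, and $c_2$ depends on the rule only through $(c,\lambda)$.
\item[(b)] There is a rule with accuracy $\nu_0(1+t)^{-\beta}$ such that $N(t)/t\to0$ for all plants in $\Sigma$, all $x(0)$ and all $d\in\mathcal L_p$, if and only if $\beta\le1/p$. \hfill$\Box$
\end{itemize}
\end{corollary}

\emph{Proof.} Consider the rule of Theorem \ref{thm:rule}. If $t_k$ is premature, \eqref{eq:cause} and H\"older's inequality show that the integral of $|d|^p$ over $[t_k-P,t_k]$ is at least $P^{1-p}\kappa^p\nu(t_k)^p$. Each time belongs to at most $1+P/h_{\min}$ of these intervals. Hence
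\begin{equation}\label{eq:sum}
\sum_{t_k\text{ premature}}\nu(t_k)^p\le\kappa^{-p}P^{p-1}\Big(1+\frac{P}{h_{\min}}\Big)\|d\|_p^p .
\end{equation}
Together with $N(t)\le t/h_{\min}$, this gives the upper bound in (a). For the lower bound, set the disturbance of Theorem \ref{thm:lower} to zero after $\lfloor P_1^{-1}\min\{t,(E/(C\nu_0))^p\}\rfloor$ windows. By causality, these windows keep their premature transmissions.

If $\beta\le1/p$, \eqref{eq:sum} shows that the sum of $(1+t_k)^{-1}$ over premature instants converges. For $t>r$, the ratio $(N(t)-N(r))/(1+t)$ is at most the tail of this sum beyond $r$. Thus $N(t)/t\to0$. If $\beta>1/p$, the disturbance of Theorem \ref{thm:lower} belongs to $\mathcal L_p$ and gives $N(t)\ge\lfloor t/P_1\rfloor$. \hfill$\blacksquare$

We finally give conditions on the true plant under which Assumption \ref{ass:hard} holds. The proof is in the appendix.

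\begin{proposition}\label{prop:always}
Let $\theta=(A,B)$ be the true plant.
\begin{itemize}
\item[(a)] If $D_0D_0^\top\prec\Delta\Delta^\top$, then $\gamma\theta\in\Sigma$ for some $\gamma>1$, and $\tau_\Sigma\le\tau^\star(\theta)/\gamma$. If moreover $\theta$ is regular and $\tau^\star(\theta)<\infty$, Assumption \ref{ass:hard} holds for every target with $\tau(\theta)>\tau^\star(\theta)/\gamma$.
\item[(b)] Suppose that $A$ has eigenvalues with positive real part, and let $\Pi$ be their spectral projector. Alternatively, suppose that $0$ is a simple eigenvalue and all others have negative real part, and let $\Pi$ be the spectral projector of $0$. If $\Pi(A+BK)$ is invertible on the range of $\Pi$, then $\tau^\star(\theta)<\infty$. \hfill$\Box$
\end{itemize}
\end{proposition}

In the first case of item (b), invertibility holds at $K=0$ and therefore for almost every $K$.

\begin{example}\label{ex:source}
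Consider the plant of \cite[Examples 2 and 3]{DPT}, with the gain computed there for $\delta=0.5$:
\[
A=\begin{bmatrix}0&0\\-1&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad K=[-6.8882\ \ 1.5924].
\]
The pair $(A,B)$ is controllable, and $K$ annihilates neither of the eigenvectors $(1,-\frac12)$ and $(0,1)$ of $A$. Hence $\theta$ is regular. On $\ker A$, the map $\Pi(A+BK)$ is multiplication by $-7.6844$, so $\tau^\star(\theta)<\infty$. With $T$ samples and $\Delta=\delta\sqrt TI$, the strict inequality in Proposition \ref{prop:always}(a) holds unless all disturbance samples are collinear and of norm $\delta$. Outside this case, our lower bounds apply for targets close to $\tau^\star(\theta)$.

The matrix $M_\theta(0.25)\approx\left[\begin{smallmatrix}-0.722&0.398\\-0.013&0.564\end{smallmatrix}\right]$ has absolute column sums below one, so $\tau^\star(\theta)\ge0.25$. Theorem \ref{thm:rule} thus achieves any inter-event time below $0.25$ on this plant from the data alone, provided $\|d\|_\infty/\nu_0$ is small enough. The inter-event times certified in \cite{DPT} for this gain are below $4\cdot10^{-4}$. \hfill$\Box$
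\end{example}

\section{Extension to white noise and to average rates}\label{sec:ext}

Both extensions use a bound on the held input. If $B$ has full column rank and $d\equiv0$, then
\begin{equation}\label{eq:stale}
|u(t)|\le C_u\Big(\max_{[t-1,t]}|x|+\osc_{[t-1,t]}w\Big),
\end{equation}
with $C_u$ depending only on $A,B,K$. This is clear if $[t-1,t]$ contains a transmission. Otherwise $t>1$ and $u$ is constant on this interval, so \eqref{eq:sys} expresses $Bu(t)$ in terms of $x$ and the increment of $w$ there.

\subsection{White noise}\label{sec:white}

The disturbance in Theorem \ref{thm:lower} is tailored to the rule. We now show that random noise has the same effect. Let $d\equiv0$, $x(0)=0$ and $w=\varepsilon W$, where $\varepsilon>0$ and $W$ is a standard Brownian motion in $\R^n$. Here we require the $t_k$ to be stopping times of the path, as they are for the rule of Theorem \ref{thm:rule}.

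\begin{theorem}\label{thm:white}
Suppose Assumption \ref{ass:hard} holds, $B$ has full column rank and $\beta=0$. Fix $(c,\lambda)$. There are $c_3,\dots,c_6>0$, independent of $\nu_0\ge0$ and $\varepsilon>0$, such that the following holds on $\theta$.
\begin{itemize}
\item[(a)] Every rule with robust accuracy $\nu_0$ and constants $(c,\lambda)$ satisfies
\[
\liminf_{t\to\infty}\mathbb E N(t)/t\ge c_3\exp(-c_4\nu_0^2/\varepsilon^2).
\]
\item[(b)] The rule of Theorem \ref{thm:rule} satisfies
\[
\limsup_{t\to\infty}\mathbb E N(t)/t\le c_5\exp(-c_6\nu_0^2/\varepsilon^2).
\]
\end{itemize}
In particular, for $\nu_0=0$ the frequency is at least $c_3$ at every noise intensity. \hfill$\Box$
\end{theorem}

\emph{Proof.} For item (b), a window $(jP,(j+1)P]$ contains at most $1+P/h_{\min}$ transmissions. By \eqref{eq:cause}, one of them can be premature only if the oscillation of $W$ on $[(j-1)P,(j+1)P]$ exceeds $\kappa\nu_0/\varepsilon$. The reflection principle, applied to each coordinate, gives the bound.

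For item (a), take $P_0,C_0,\eta$ from Lemma \ref{lem:round} with $\tau=\tau(\theta)$. It suffices to bound from below, uniformly in $s\ge0$, the probability of a premature transmission in $(s,s+P_0]$. We write $b$ and $b'$ for the quantity in \eqref{eq:acc} when the path is read as a solution of $\theta$ and of $\theta'$, respectively.

\emph{Step 1: the past.} By time reversal and Doob's inequality,
\[
\mathbb E\,b(s)\le\varepsilon\sum_{j\ge0}2e^{-\lambda j}\sqrt{n(j+1)}=:\varepsilon m_0 .
\]
So $\mathcal E:=\{b(s)\le2\varepsilon m_0\}$ has probability at least $1/2$. For $q\le r\le s$, comparing with $w(s)$ gives $e^{-\lambda(s-q)}|w(r)-w(q)|\le2b(s)$. Hence $e^{-\lambda(s-r)}b(r)\le2b(s)$. By \eqref{eq:acc} and \eqref{eq:stale}, for all $r\le s$,
\[
e^{-\lambda(s-r)}(|x(r)|+|u(r)|)\le C_3(b(s)+\nu_0)
\]
with a constant $C_3$. On $[0,s]$, read $x$ as a solution of $\theta'$ with $d'=(A-A')x+(B-B')u$ and $w'=\varepsilon W$. It follows that there is a constant $C_4\ge1$ such that, on $\mathcal E$,
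\[
\max\{b'(s),|u(s)|,\nu_0\}\le a:=C_4(\varepsilon+\nu_0).
\]

\emph{Step 2: the next window.} For $t>s$, let $d'$ be the feedback law of Lemma \ref{lem:round} evaluated along the actual path. Define
\begin{align*}
g&:=d'+(A'-A)x+(B'-B)u,\\
w'(t)&:=\varepsilon W(t)-\int_s^tg\,\mathrm dr .
\end{align*}
Then $x$ is a solution of $\theta'$ with inputs $(d',w')$. Let $\zeta$ be the first time in $[s,s+P_0]$ at which $|w'(t)-w'(s)|=\eta a/2$, and let $\zeta:=s+P_0$ if there is none. On $\mathcal E$, apply Lemma \ref{lem:round}(b) with $w'$ frozen after $\zeta$. By causality, $|g|\le C_5a$ on $(s,\zeta]$ for a constant $C_5$. By Lemma \ref{lem:round}(a), a premature transmission occurs in $(s,s+P_0]$ on the event $\mathcal G:=\mathcal E\cap\{\zeta=s+P_0\}$.

\emph{Step 3: change of measure.} Let $\phi:=\varepsilon^{-1}g\,\mathbf 1_{\mathcal E}\mathbf 1_{(s,\zeta]}$, which is adapted and bounded by $C_5a/\varepsilon$. Define $\mathbb Q$ by the density
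\[
Y:=\exp\Big(\int\phi^\top\mathrm dW-\tfrac12\int|\phi|^2\mathrm dt\Big).
\]
By Girsanov's theorem for bounded drifts \cite[Section 3.5]{KS91}, $\widetilde W(t):=W(t)-\int_0^t\phi\,\mathrm dr$ is a Brownian motion under $\mathbb Q$, and $\mathbb Q$ agrees with $\mathbb P$ up to time $s$. On $\mathcal E$ we have $w'=\varepsilon\widetilde W$ up to $\zeta$. Since $a/\varepsilon\ge C_4$,
\[
\mathbb Q(\mathcal G)\ge\tfrac12\,\mathbb P\Big(\max_{[0,P_0]}|W|<\eta C_4/2\Big)=:p_0>0 .
\]
The variable $Y^2$ is the exponential martingale of $2\phi$ multiplied by $\exp\int|\phi|^2\mathrm dt$. Hence $\mathbb EY^2\le\exp(P_0C_5^2a^2/\varepsilon^2)$. The Cauchy--Schwarz inequality gives
\[
\mathbb P(\mathcal G)\ge\frac{\mathbb Q(\mathcal G)^2}{\mathbb EY^2}\ge p_0^2\exp\big(-2P_0C_4^2C_5^2(1+\nu_0^2/\varepsilon^2)\big).
\]
Summing over $s=0,P_0,2P_0,\dots$ proves item (a). \hfill$\blacksquare$

\subsection{Total number of transmissions}

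Short intervals might be offset by long ones, so we also consider the number $\bar N(t)$ of all transmissions in $(0,t]$. We return to $w\equiv0$. Define $\bar Z_\tau$ and $\bar\tau^\star$ like $Z_\tau$ and $\tau^\star$, using the schedules with $h_1+\dots+h_k\ge k\tau$. These are closed under concatenation, so Lemma \ref{lem:plan} holds for them with the same proof.

\begin{proposition}\label{prop:mean}
Let $1\le p<\infty$ and $\theta,\theta'\in\Sigma$.
\begin{itemize}
\item[(a)] Let $\bar\tau$ be continuous with $0<\bar\tau<\bar\tau^\star$ on $\Sigma$. There is a rule with accuracy $\nu$, independent of $\theta$, for which $\limsup\bar N(t)/t\le1/\min_\Sigma\bar\tau$ along all solutions. If $\nu_0>0$, the bound improves to $1/\bar\tau(\theta)$ on $\theta$ in two cases: when $\beta=0$ and $\|d\|_\infty/\nu_0$ is small enough, and when $\beta\le1/p$ and $d\in\mathcal L_p$.
\item[(b)] Let $\tau>\bar\tau^\star(\theta')$. For any rule as in Theorem \ref{thm:worst}, $\theta$ has solutions with $\liminf\bar N(t)/t\ge1/\tau$ and with $|x(0)|$ and $\|d\|_\infty$ arbitrarily small. If $B'$ has full column rank and $\beta>1/p$, then for any rule with accuracy $\nu$ the same bound holds along a solution of $\theta$ with $d\in\mathcal L_p$. \hfill$\Box$
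\end{itemize}
\end{proposition}

\emph{Proof.} For item (a), use the rule of Theorem \ref{thm:rule} with the new plans. The proof of accuracy is unchanged. A block of index $i$ contributes at most its duration divided by $\tau_i$ to $\bar N$. This gives the first bound. It also shows that blocks of index at most $i(\theta)$ contribute at most $(t+H)/\bar\tau(\theta)$. Every transmission in another block satisfies \eqref{eq:cause}. There are none in the first case, and $o(t)$ in the second by the proof of Corollary \ref{cor:Lp}(b).

For item (b), take an undisturbed solution of $\theta'$ starting in $\bar Z_\tau(\theta')$. It tends to zero. Hence, for all large $t$, the schedule into which the transmissions cut $[0,t]$ has mean entry below $\tau$, which means that $\bar N(t)+1>t/\tau$. Now apply \eqref{eq:mimic}. The first claim follows by scaling $x(0)$. For the second, \eqref{eq:acc} and \eqref{eq:stale}, applied to $\theta'$, give $x,u\in\mathcal L_p$. \hfill$\blacksquare$

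\begin{example}
Let $n=m=2$, $X_0=[I\ \,0]$, $U_0=X_1=[0\ \,4I]$ and $\Delta=2I$. The program in \cite[Theorem 3]{DPT} is solved, in its notation, by $Y=[I\ \,{-\tfrac34I}]^\top$ and $\epsilon=5/8$ with $\Omega=I/2$. It returns $K=-3I$.

Take the unstable plant $\theta=(I,I)\in\Sigma$. We have $M_\theta(\ln\frac32)=0$, and any long interval can be appended, so $\bar\tau^\star(\theta)=\infty$. Now identify $\R^2$ with $\mathbb C$ and let $\theta'=(1+\mathrm i,1)$, which also lies in $\Sigma$. Then
\[
M_{\theta'}(h)=\frac{3-(2-\mathrm i)e^{(1+\mathrm i)h}}{1+\mathrm i}.
\]
A zero would require both $h=\ln(3/\sqrt5)\approx0.29$ and $h\equiv\arctan\frac12\approx0.46$ modulo $2\pi$, so there is none. As $e^{-h}|M_{\theta'}(h)|$ has a positive limit, there is $h_0>0$ with $|M_{\theta'}(h)|\ge e^{h-h_0}$ for all $h\ge0$. No schedule of mean at least $h_0$ reduces the norm, and so $\bar\tau^\star(\theta')\le h_0$.

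On the true plant and for small enough disturbances, practical ISS thus allows any positive average transmission rate. Exponential ISS forces a worst-case rate of at least $1/h_0$, however small the disturbances. \hfill$\Box$
\end{example}

\section{Concluding remarks}\label{sec:conc}

For a fixed gain, the trade-off observed in \cite{DPT} has an unavoidable part, which comes from the noise in the data. Exponential ISS makes every consistent plant pay for the worst one. A nonzero ultimate bound removes this cost while disturbances remain well below it.

The limits $\tau_\Sigma$ and $\tau^\star(\theta)$ and the exponent $1/p$ are exact. The constants in Corollary \ref{cor:Lp}(a) and Theorem \ref{thm:white} are not, and those of the lower bounds depend on $(c,\lambda)$. Our rule serves to show what is attainable: its list of plans and its ISS gain may be large when the target is close to $\tau^\star$. The lower bounds use disturbances that can act on every state coordinate, as in \cite{DPT}. Disturbances confined to a subspace, and gains updated on-line, remain to be studied.

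\appendix

\subsection{Proof of Lemma \ref{lem:z}}

Write $M$, $\Gamma$ and $Z$ for $M_{\theta'}$, $\Gamma_{\theta'}$ and $Z_{\tau'}(\theta')$, and let $\Phi:=A'+B'K$. The set $Z$ is nonempty and does not contain $0$. It is invariant under $M(h)$ for $h\ge\tau'$, because $\tau'$-schedules can be concatenated. Its span $V$ is then invariant under these matrices and, by analyticity, under $M(h)$ for all real $h$.

The first two derivatives of $M$ at $0$ are $\Phi$ and $A'\Phi$. Since $\Phi$ is invertible, we get $\Phi V=V$, then $A'V\subseteq V$, and finally $B'KV\subseteq V$. By regularity, $M(h)=I+\Gamma(h)\Phi$ is unbounded on $V$. It is therefore unbounded at some element $z$ of a basis of $V$ chosen in $Z$. Scale $z$ so that the infimum defining $Z$ is at least $4$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:always}}

The strict inequality places $\theta$ in the interior of $\Sigma$. Item (a) then follows from \eqref{eq:scale}, since $\gamma\theta$ is regular whenever $\theta$ is.

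For item (b), note that $\Gamma_\theta(h)$ commutes with $\Pi$. There is a function $f(h)\to\infty$ such that, for large $h$, $|\Gamma_\theta(h)y|\ge f(h)|y|$ on the range of $\Pi$, while $\|\Gamma_\theta(h)(I-\Pi)\|=o(f(h))$. In the first case $f$ is exponential and the remainder grows at most polynomially. In the second, $f(h)=h$ and the remainder is bounded.

By the invertibility hypothesis, there are $\delta_1,\delta_2>0$ such that $|\Pi(A+BK)x|\ge\delta_1|x|$ on the cone $\mathcal C:=\{x:|(I-\Pi)x|\le\delta_2|\Pi x|\}$. Uniformly on $\mathcal C$,
\begin{align*}
|\Pi M_\theta(h)x|&\ge(\delta_1f(h)-\|\Pi\|)|x|,\\
|(I-\Pi)M_\theta(h)x|&=o(f(h))|x| .
\end{align*}
Hence there is $h_1$ such that, for all $h\ge h_1$, $M_\theta(h)$ maps $\mathcal C$ into itself and does not decrease norms there. Thus $\mathcal C\setminus\{0\}\subseteq Z_{h_1}(\theta)$, and $\tau^\star(\theta)\le h_1$. \hfill$\blacksquare$

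\end{document}
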